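\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\yt}{\widetilde{\mathbf{y}}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
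\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\eps}{\varepsilon_\tau(\qb)}
\DeclareMathOperator{\sign}{sign}

\title{One Martingale Suffices: A Short Proof of the SOCKET Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sparse attention needs a cheap way to score cached tokens, and SOCKET obtains one from soft Locality-Sensitive Hashing (LSH). Its main theorem states that an estimator built from $L$ hash tables and $M$ sampled values approximates angular attention with error $\widetilde{\mathcal O}(L^{-1/2}+M^{-1/2}+\varepsilon_\tau)\|\Vb\|_2$. The existing proof has four lemmas, uses concentration three times, and must keep a random denominator away from zero. We replace it with one identity, which writes the whole error as a bounded linear image of a martingale plus a small drift. A single tail bound, which we prove from convexity, finishes the argument. The resulting theorem is also stronger: it holds for every $L\ge1$, assumes nothing about the soft normalizer, and has the largest norm of a value vector in place of $\|\Vb\|_2$.
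\end{abstract}

\section{Introduction}
A language model that decodes from a long context spends much of its time reading cached keys and values. Sparse attention saves time by reading only the tokens that an inexpensive score marks as important. In SOCKET, due to Joshi et al.~\cite{socket}, this score comes from hashing. Each key occupies one bucket per table, the query spreads a unit of mass over the buckets of each table, and a key is scored by the mass its buckets receive.

The main theorem of~\cite[Section~5.2]{socket} shows that sampling values according to these scores approximates angular attention. The obstacle to proving it is normalization. The scores are averages over independent tables, but the attention weights are ratios of such averages, and the samples in turn depend on those ratios. The original proof introduces a population version of the soft output and splits the error into three parts. It expands a difference of ratios twice, and requires $L$ to be large enough that the random denominator is unlikely to be small.

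\medskip\noindent
\textbf{Key Idea:} Let $\yt$ be the average of the values under the realized scores. If every value is centered at $\yt$, then the score-weighted sum of the values is exactly zero, so we never need to divide by the total score. The center $\yt$ is random, but appending a constant coordinate to the values turns centering into a linear map of norm at most $\sqrt2$. We can therefore prove concentration first and center afterwards. This gives the following:\\
\textbf{I. A short proof:} One identity and one tail bound handle the tables and the samples together. Appendices~\ref{app:lemma} and~\ref{app:proof} contain the entire argument, including the proof of the tail bound.\\
\textbf{II. Fewer hypotheses:} Theorem~\ref{thm:main} has explicit constants and needs no lower bound on $L$ or on the soft normalizer.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of the main theorem.}
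\begin{tabular}{lcc}
\toprule
 & \cite[Appendix~B]{socket} & This paper\\
\midrule
Lemmas & 4 & 1\\
Uses of a concentration inequality & 3 (cited) & 1 (the lemma, proved)\\
Union bounds & 2 & 0\\
Lower bound on a random denominator & needed & not needed\\
Population soft output & needed & not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
The powered angular kernel has been estimated with hard hashing in \textsc{YOSO}~\cite{yoso} and with soft hashing in \textsc{RACE Attention}~\cite{race}. The latter stores a mass and a value sum for each bucket, and we organize our proof around the same pair of statistics. The estimator and the theorem studied here are those of \textsc{SOCKET}~\cite{socket}, whose proof is the only earlier one we know. We reuse two of its observations: all reweighted samples have the same norm, and the bias is governed by the mass that leaves the query's own bucket. None of its lemmas is assumed.

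The tools we add are classical. Using the boundedness of a self-normalized average to remove its random denominator is a standard device in importance sampling; see Agapiou et al.~\cite[Theorem~2.1]{agapiou} for a mean-square bound and Cardoso et al.~\cite[Appendix~A.8]{cardoso} for a scalar tail bound. Appending a constant coordinate to carry a normalizer is folklore in linear attention. Our tail bound is the Euclidean case of an inequality of Pinelis~\cite[Theorem~3.5]{pinelis}, a version of which~\cite{socket} also invokes. We prove it by combining Pinelis's $\cosh$ potential with Hoeffding's chord argument~\cite{hoeffding}, and claim no novelty for it. Our contribution is the reduction of the complete SOCKET error to one application of this bound.

\section{Background}
Throughout, the query $\qb\in\R^d$ and the keys $\kb_1,\dots,\kb_N\in\R^d$ are fixed and nonzero, so that the angle $\theta_j$ between $\qb$ and $\kb_j$ is defined. The values $\vb_1,\dots,\vb_N\in\R^d$ are the rows of a matrix $\Vb\ne0$. We write $\|\cdot\|$ for the Euclidean norm and $\|\Vb\|_2$ for the spectral norm, and set
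\[
\nu:=\max_j\|\vb_j\|\le\|\Vb\|_2 .
\]

\subsection{Locality-Sensitive Hashing (LSH)}
Table $\ell\in[L]$ is given by a matrix $\Wb^{(\ell)}\in\R^{P\times d}$, and all entries of all these matrices are independent standard Gaussians. Buckets are indexed by $r\in\{\pm1\}^P$. Key $j$ falls in bucket $b_j^{(\ell)}:=\sign(\Wb^{(\ell)}\kb_j)$, and the query in $b_q^{(\ell)}:=\sign(\Wb^{(\ell)}\qb)$. By rotation invariance, one Gaussian hyperplane separates $\qb$ from $\kb_j$ with probability $\theta_j/\pi$~\cite{charikar,gw}. Since the $P$ rows are independent,
\begin{equation}\label{eq:collision}
\PP\big(b_j^{(\ell)}=b_q^{(\ell)}\big)=(1-\theta_j/\pi)^P=:w_j .
\end{equation}
The quantity to be approximated is the \emph{angular attention} output
\[
\yb^*:=\frac1Z\sum_{j=1}^N w_j\vb_j,\qquad Z:=\sum_{j=1}^N w_j .
\]

\subsection{Soft Collisions}
For a temperature $\tau>0$, SOCKET gives the query the following distribution over the buckets of table $\ell$:
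\[
p_\tau^{(\ell)}(r)\propto\exp\big(r^\top\ub^{(\ell)}/\tau\big),\qquad
\ub^{(\ell)}:=\tfrac1{\sqrt d}\tanh\big(\Wb^{(\ell)}\qb\big).
\]
The score of key $j$ in that table, and the expected mass outside the query's bucket, are
\[
s_j^{(\ell)}:=p_\tau^{(\ell)}\big(b_j^{(\ell)}\big)\in(0,1],\qquad
\eps:=\EE\big[1-p_\tau^{(\ell)}\big(b_q^{(\ell)}\big)\big].
\]

\section{Theoretical Insights}
\subsection{Sampling-based Estimator}
Averaging the scores over the tables and normalizing gives
\[
\widetilde w_j:=\frac1L\sum_{\ell=1}^L s_j^{(\ell)},\qquad
\widetilde Z:=\sum_{j=1}^N\widetilde w_j,\qquad
\widetilde a_j:=\frac{\widetilde w_j}{\widetilde Z},\qquad
\yt:=\sum_{j=1}^N\widetilde a_j\vb_j .
\]
The vector $\yt$ is called $\yb_{\tau,L}(\qb)$ in~\cite{socket}. Put $S:=\sum_j\widetilde a_j\|\vb_j\|$ and $p_j:=\widetilde a_j\|\vb_j\|/S$. Given the tables, draw $J_1,\dots,J_M$ independently from $(p_j)$. The estimator is
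\begin{equation}\label{eq:est}
\Tb:=\frac1M\sum_{m=1}^M\Xb_m,\qquad
\Xb_m:=\frac{\widetilde a_{J_m}}{p_{J_m}}\,\vb_{J_m}.
\end{equation}
An index with $\vb_j=0$ is never drawn and contributes nothing to $\yt$. The definitions therefore give
\begin{equation}\label{eq:samples}
\EE[\Xb_m\mid\text{tables}]=\yt,\qquad
\|\yt\|\le S=\|\Xb_m\|\le\nu .
\end{equation}

\subsection{Theoretical Analysis}
\begin{assumption}\label{as1}
$Z\ge Z_{\min}>0$.
\end{assumption}

\begin{assumption}\label{as2}
Almost surely, no bucket of any table holds more than $B$ keys.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold. For all $L,M\ge1$, $\tau>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\Tb-\yb^*\|\le
4\nu\left[\sqrt{\Big(\frac{2B^2}{Z_{\min}^2L}+\frac1M\Big)\log\frac2\delta}
\;+\;\frac{B}{Z_{\min}}\,\eps\right].
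\end{equation}
Moreover, for fixed $P$, we have $\eps\to0$ as $\tau\to0$.
\end{theorem}

\noindent
Since $\nu\le\|\Vb\|_2$ and $\sqrt{x+y}\le\sqrt x+\sqrt y$, eq.~\eqref{eq:main} implies
\[
\|\Tb-\yb^*\|=\widetilde{\mathcal O}\Big(\frac1{\sqrt L}+\frac1{\sqrt M}+\eps\Big)\|\Vb\|_2 ,
\]
where the hidden factors are $\sqrt{\log(2/\delta)}$ and a constant depending only on $B/Z_{\min}$. This is the conclusion of the main theorem of~\cite{socket}, whose logarithmic factor is $\sqrt{\log(8/\delta)}$ when written out. That theorem makes two further assumptions:
\[
Z_\tau:=\EE\widetilde Z\ge Z_{\tau,\min}>0
\qquad\text{and}\qquad
L\ge 2B^2\log(8/\delta)/Z_{\tau,\min}^2 .
\]
Theorem~\ref{thm:main} needs neither. It is proved in Appendix~\ref{app:main}.

\subsection{Why Does the Random Denominator Disappear?}
There are two ways to compare the weighted averages $\yt$ and $\yb^*$:
\[
\yt-\yb^*
=\frac1{\widetilde Z}\sum_j(\widetilde w_j-w_j)(\vb_j-\yb^*)
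=\frac1{Z}\sum_j(\widetilde w_j-w_j)(\vb_j-\yt).
\]
The first has a fixed center and a random denominator, which can be very small. The second has a fixed denominator and a random center, which always has norm at most $\nu$. Only the first calls for a probability estimate on the normalization. Using the second also gives the table error and the sampling error deterministic coefficients, which lets us put both in one martingale.

\section{Conclusion and Limitations}
The SOCKET guarantee follows from centering at the soft output and applying one martingale inequality. Like the original, our result concerns the sampling estimator and angular attention. It does not analyze deterministic top-$k$ selection or the softmax kernel.

The proof in~\cite{socket} also produces explicit constants, which are not comparable with eq.~\eqref{eq:main} in every regime. Appendix~\ref{app:extra} recovers them in a few more lines. It also shows that Assumption~\ref{as2}, which both proofs use in its almost-sure form, forces $B\ge N/2$. Thus $N$ can enter either bound through $B$. Our argument does not exploit this fact, and it extends to occupancy bounds that hold only with high probability.

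\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Intermediate Lemma}\label{app:lemma}

\begin{lemma}[Vector Azuma--Hoeffding inequality~\cite{pinelis}]\label{lem:tail}
Let $\Db_1,\dots,\Db_n$ be martingale differences in a Euclidean space, with $\|\Db_i\|\le c_i$ almost surely for constants $c_i>0$. Put $\sigma^2:=\sum_i c_i^2$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Big\|\sum_{i=1}^n\Db_i\Big\|\le\sigma\sqrt{2\log(2/\delta)} .
\]
\end{lemma}

\begin{proof}
For $\lambda>0$, the function $\varphi(t):=\cosh(\lambda\sqrt t)=\sum_{k\ge0}\lambda^{2k}t^k/(2k)!$ is increasing and convex on $[0,\infty)$. Fix a vector $\xb$ of norm $a$, and let $\Db$ have mean zero and norm at most $c$. The variable $Q:=a^2+c^2+2\xb^\top\Db$ is at least $\|\xb+\Db\|^2$. It lies in $[(a-c)^2,(a+c)^2]$, and its mean is the midpoint of this interval. Bounding $\varphi$ by its chord gives
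\[
\EE\cosh(\lambda\|\xb+\Db\|)\le\EE\varphi(Q)
\le\frac{\cosh(\lambda(a-c))+\cosh(\lambda(a+c))}{2}
=\cosh(\lambda a)\cosh(\lambda c).
\]
Applying this to each increment, conditionally on the past, yields
$\EE\cosh(\lambda\|\sum_i\Db_i\|)\le\prod_i\cosh(\lambda c_i)\le e^{\lambda^2\sigma^2/2}$.
By Markov's inequality, $\PP(\|\sum_i\Db_i\|\ge t)\le2e^{\lambda^2\sigma^2/2-\lambda t}$. Take $t=\sigma\sqrt{2\log(2/\delta)}$ and $\lambda=t/\sigma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Multiplying all values by a positive constant does not change $(p_j)$, so we may assume $\nu=1$. In $\R^{d+1}$, define
\[
\Ub_\ell:=\sum_j s_j^{(\ell)}(\vb_j,1),\qquad
\mub:=\sum_j w_j(\vb_j,1),
\]
and
\begin{equation}\label{eq:delta}
\Del:=\frac1L\sum_{\ell=1}^L(\Ub_\ell-\mub)+\frac ZM\sum_{m=1}^M(\Xb_m-\yt,\,0).
\end{equation}

\noindent\textbf{Reducing the error to $\Del$:}
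Evaluating the sums gives $\Del=\widetilde Z(\yt,1)-Z(\yb^*,1)+Z(\Tb-\yt,0)$. The linear map $(\xb,t)\mapsto\xb-t\yt$ sends the first term to zero, and hence sends $\Del$ to $Z(\Tb-\yb^*)$. Its norm is at most $\sqrt2$, because $\|\yt\|\le1$. So, for every outcome,
\begin{equation}\label{eq:reduce}
\|\Tb-\yb^*\|\le\frac{\sqrt2}{Z}\,\|\Del\| .
\end{equation}

\noindent\textbf{Bounding the drift:}
Consider one table and drop the index $\ell$. The bucket sums $\Gb_r:=\sum_{j:\,b_j=r}(\vb_j,1)$ have norm at most $\sqrt2B$ by Assumption~\ref{as2}, and so does their convex combination $\Ub=\sum_r p_\tau(r)\Gb_r$. By eq.~\eqref{eq:collision}, $\mub=\EE\Gb_{b_q}$. Hence
\begin{equation}\label{eq:drift}
\|\EE\Ub-\mub\|
=\Big\|\EE\sum_{r\ne b_q}p_\tau(r)\,(\Gb_r-\Gb_{b_q})\Big\|
\le2\sqrt2\,B\,\eps .
\end{equation}

\noindent\textbf{Bounding the martingale:}
Reveal the $L$ tables one at a time, and then the $M$ samples. By independence of the tables, conditional independence of the samples, and eq.~\eqref{eq:samples}, the $L+M$ summands in
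\[
\Del-(\EE\Ub-\mub)
=\sum_{\ell=1}^L\frac{\Ub_\ell-\EE\Ub}{L}+\sum_{m=1}^M\frac ZM(\Xb_m-\yt,\,0)
\]
are martingale differences. The first $L$ have norm at most $2\sqrt2B/L$, and the others have norm at most $2Z/M$. Apply Lemma~\ref{lem:tail} with $\sigma^2=8B^2/L+4Z^2/M$ and add eq.~\eqref{eq:drift}. With probability at least $1-\delta$,
\[
\|\Del\|\le2\sqrt2\left[\sqrt{\Big(\frac{2B^2}{L}+\frac{Z^2}{M}\Big)\log\frac2\delta}+B\,\eps\right].
\]
Substituting in eq.~\eqref{eq:reduce} and using $Z\ge Z_{\min}$ proves eq.~\eqref{eq:main}.

\medskip
\noindent\textbf{The limit $\tau\to0$:}
Almost surely $\ub$ has no zero coordinate, so $b_q=\sign(\ub)$ is the unique maximizer of $r^\top\ub$ over $\{\pm1\}^P$. Thus $p_\tau(b_q)\to1$ almost surely, and $\eps\to0$ by bounded convergence.
\end{proof}

\section{Additional Proofs}\label{app:extra}
Nothing in this appendix is needed for Theorem~\ref{thm:main}. We first recover the explicit bound of~\cite[Appendix~B.3]{socket}. Its constants involve $Z_{\tau,\min}$, so here we follow the three-part split used there.

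\begin{proposition}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold, $Z_\tau\ge z>0$, $\delta_L,\delta_M\in(0,1)$, and $L\ge2B^2\log(4/\delta_L)/z^2$. With probability at least $1-\delta_L-\delta_M$,
\[
\frac{\|\Tb-\yb^*\|}{\|\Vb\|_2}\le
\sqrt{\frac{8\log(2/\delta_M)}{M}}
+\frac{4B}{z^{3/2}}\sqrt{\frac{\log(4/\delta_L)}{L}}
+\frac{2B}{z}\Big(1+\frac{\sqrt B}{Z_{\min}}\Big)\eps .
\]
\end{proposition}

\noindent
For $z=Z_{\tau,\min}$, the first and third terms are those of~\cite{socket}. The middle coefficient there is $4\sqrt{2B}/z+\sqrt2B^{3/2}/z^2$. By the AM--GM inequality this is at least $4\sqrt2B/z^{3/2}$, which exceeds ours.

\begin{proof}
Scale so that $\|\Vb\|_2=1$. Write $\sbb^{(\ell)}:=(s_j^{(\ell)})_j$, $Z_\ell:=\sum_j s_j^{(\ell)}$, $\wb_\tau:=\EE\sbb^{(\ell)}$ and $\yb_\tau:=\Vb^\top\wb_\tau/Z_\tau$. Each of $Z_\ell$, $Z_\tau$ and $Z$ is an average of bucket sizes, and so is at most $B$. We bound the three steps from $\Tb$ to $\yt$ to $\yb_\tau$ to $\yb^*$.

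Lemma~\ref{lem:tail}, applied to $(\Xb_m-\yt)/M$, bounds $\|\Tb-\yt\|$ by the first term, except with probability $\delta_M$.

Next, the vectors $\Vb^\top(\sbb^{(\ell)}-Z_\ell\wb_\tau/Z_\tau)$ are independent, have mean zero, and average to $\widetilde Z(\yt-\yb_\tau)$. The entries of $\sbb^{(\ell)}$ and $\wb_\tau$ lie in $[0,1]$, so these vectors have squared norm at most $B+B^2/Z_\tau\le2B^2/z$. By Lemma~\ref{lem:tail}, except with probability $\delta_L/2$,
\[
\widetilde Z\,\|\yt-\yb_\tau\|\le2B\sqrt{\log(4/\delta_L)/(zL)} .
\]
Hoeffding's inequality~\cite{hoeffding} says that the average of $L$ independent $[0,B]$-valued variables falls at least $t$ below its mean with probability at most $e^{-2Lt^2/B^2}$. Taking $t=z/2$ gives $\widetilde Z\ge z/2$, except with probability $\delta_L/4$. This yields the second term.

Finally, repeat eq.~\eqref{eq:drift} with $\vb_j-\yb^*$ in place of $(\vb_j,1)$. It gives $Z_\tau\|\yb_\tau-\yb^*\|\le2B(1+\|\yb^*\|)\eps$. Since $\|\yb^*\|\le(\sum_j w_j^2)^{1/2}/Z\le\sqrt B/Z_{\min}$, this yields the third term.
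\end{proof}

\noindent\textbf{The strength of Assumption~\ref{as2}:}
Choose $\mathbf g$ with $\mathbf g^\top\kb_j\ne0$ for every $j$. The vectors whose inner products with the keys have the same signs as those of $\mathbf g$ form a nonempty open cone. With positive probability, all $P$ rows of a table lie in this cone. Every key then falls in one of the two buckets $\pm(1,\dots,1)$, so Assumption~\ref{as2} implies $B\ge N/2$.

\medskip
\noindent\textbf{Occupancy with high probability:}
Suppose only that each table has a bucket with more than $B$ keys with probability at most $\eta$. In Appendix~\ref{app:proof}, replace $\Ub_\ell$ and the bucket sums by zero on such tables, leaving $\mub$, $\yt$ and the $\Xb_m$ as they are. This changes $\Del$ in eq.~\eqref{eq:delta} with probability at most $L\eta$. The increment bounds still hold. The bound in eq.~\eqref{eq:drift} grows by at most $\sqrt2N\eta$, since an unmodified bucket sum has norm at most $\sqrt2N$. Hence eq.~\eqref{eq:main} holds with the extra term $2\nu N\eta/Z_{\min}$, with probability at least $1-\delta-L\eta$.

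\end{document}
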